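\documentclass[letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\bra}[2]{\langle#1,#2\rangle}
\newcommand{\half}{{\textstyle\frac12}}
\newcommand{\RR}{\mathbb R}
\newcommand{\CC}{\mathbb C}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Prox}{Prox}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{$m$th roots of the identity operator and the $m$-variation of gap vectors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Given an isometric $m$th root $R$ of the identity on a Hilbert space, a theorem of Simons attaches to each nonempty closed convex set a \emph{gap vector} that describes its cycles. We strengthen this theorem to an inequality: along any finite chain of such sets, the $m$-variation of the gap vector is at most $30$ times the distance from the smallest set to the fixed space of $R$. Simons's theorem and its extension to proximal mappings both follow from the inequality. So does an effective form of the \emph{geometry conjecture}: the difference vectors of $m$ sets are limits of those of genuine cycles, with $O(\varepsilon^{-m})$ fluctuations of size $\varepsilon$. For every $m$, the exponent $m$ is the best possible.
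\end{abstract}

\section{Introduction}\label{Intro}
Fix $m \ge 2$ nonempty closed convex sets $C_1,\dots,C_m$ in a Hilbert space $H$, with projections $P_1,\dots,P_m$. A \emph{cycle} is a point $z \in H^m$ such that $z_j = P_jz_{j-1}$ for all $j$, the indices being read modulo $m$. The \emph{geometry conjecture} of \cite[Conjecture 5.1.6]{BBL} asked for a tuple $v = (v_1,\dots,v_m)$ of \emph{difference vectors}, with sum $0$, such that
\begin{equation}\label{geo}
\{z_m\colon z\text{ is a cycle}\} = \textstyle\bigcap_{j=1}^m\big(C_j + \sum_{i=j}^{m-1}v_i\big).
\end{equation}
It was proved in \cite{ABRW}, where a canonical $v$ is produced whether or not cycles exist. Simons \cite[Theorem 7]{S1} replaced the cyclic shift of $H^m$ by any linear isometry $R$ with $R^m = I$. He showed that the solutions of $z = P_CRz$ are the points $z \in C$ at which $Rz - z$ equals a certain \emph{gap vector} $d(C)$. Bauschke and Wang \cite{BW} extended this to proximal mappings, and \cite[Theorem 13]{S2} covers all isometries for which $R - I$ has closed range.

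These theorems are qualitative. For two sets more is known: $v_1$ is the point of least norm in $\overline{C_2 - C_1}$, so, as the sets grow, the squares of the increments of $v_1$ are dominated by a telescoping sum. For three or more sets, cycles are not the minimizers of any functional independent of the sets \cite{BCC}, and this argument is not available. We prove that the conclusion survives if squares are replaced by $m$th powers. Whenever $C^0 \subset C^1 \subset \dots \subset C^N$,
\begin{equation}\label{intro}
\Big(\sum_{n=1}^N\|d(C^n) - d(C^{n-1})\|^m\Big)^{1/m} \le 30\dist\big(C^0,\ker(R - I)\big).
\end{equation}
No smaller exponent will do, whatever the constant. (See Theorems~\ref{Main} and~\ref{Sharp}.)

Section~\ref{VARsec} is about a bilinear form on a vector space. Its one result, Theorem~\ref{Core}, comes from estimating a single weighted double sum from above (Lemma~\ref{Upper}) and from below (Lemma~\ref{Lower}).

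In Section~\ref{HILsec}, we turn to isometries, working in the generality of \cite{S2}. Lemma~\ref{Chain} is the version of \eqref{intro} for convex functions. The existence and uniqueness of the gap vector are deduced from it, so nothing is assumed from \cite{ABRW,BW,S1,S2}. Our main result is Theorem~\ref{Main}, which contains \cite[Theorem 7]{S1}, the inequality \eqref{intro}, and a local form of \eqref{intro}.

In Section~\ref{CYCsec}, we obtain the vector $v$ of \eqref{geo} as the limit of the difference vectors of genuine cycles for the sets $C_j$ cut down to large balls. This convergence has no uniform rate, but Theorem~\ref{Geometry} bounds the number of its fluctuations, and Theorem~\ref{Sharp} shows that the bound has the right order.

In Section~\ref{OTHsec}, we find the optimal dimension-free exponent for an arbitrary linear nonexpansive operator.

The closest earlier estimates that we know come from the theory of Galerkin approximation. The case $N = 1$ of our inequalities is an error estimate of the kind given by Falk \cite{Falk}, and convergence along increasing sets, without a bound, belongs to the theory of Mosco \cite{Mosco}. For linear problems on nested subspaces, Feischl \cite{Feischl} bounds the sum of $N$ squared increments by $O(N^{1-\delta})$ for some $\delta > 0$, assuming only inf-sup stability. The lower $\ell^p$ estimates for bases in \cite{GG,James} are of a similar nature. Those results concern linear projections. What is new here is the passage to convex sets and functions, the exact exponent, and the validity of the inequality at that exponent.

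Scalars are real unless we say otherwise. Complex inner products are linear in the first variable.

\section{The variation inequality}\label{VARsec}
Let $a$ be a bilinear form on a vector space $X$, and write $q(x) := a(x,x)$. For real $p \ge 2$, we call $a$ \emph{$p$-sectorial} if $q \ge 0$ and, for all $x,y \in X$,
\begin{equation}\label{sector}
|a(x,y) - a(y,x)| \le 2\cot(\pi/p)\sqrt{q(x)q(y)}.
\end{equation}
This is the angle-boundedness of \cite{Amann}, with the constant written in a convenient way. We consider $x_0,\dots,x_N \in X$ and $\lambda_0,\dots,\lambda_N \ge 0$ such that
\begin{equation}\label{hyp}
a(x_n,x_n - x_l) \le \lambda_l - \lambda_n\qquad(0 \le l < n \le N).
\end{equation}
Put $M := \max_{0 \le n \le N}[q(x_n) + \lambda_n]$, $x_{-1} := x_{N+1} := 0$, and $\Delta_n := x_n - x_{n-1}$ for $0 \le n \le N+1$.

The first lemma adds up the inequalities \eqref{hyp} with the weights of a fractional derivative. This is an instance of the multiplier idea of Zames and Falb \cite{ZF}.

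\begin{lemma}\label{Upper}
Assume \eqref{hyp}. If $0 < \beta < 1$ and $t_0 \le \dots \le t_{N+1}$, then
\begin{equation*}
\Sigma := -\sum_{0 \le l < n \le N+1}(t_n - t_l)^\beta a(\Delta_n,\Delta_l) \le M(t_{N+1} - t_0)^\beta.
\end{equation*}
\end{lemma}
\begin{proof}
For $0 \le l \le n \le N$, let $w_{nl} := (t_{n+1} - t_l)^\beta - (t_n - t_l)^\beta$. Since $t \mapsto t^\beta$ is increasing and concave, $0 \le w_{n0} \le \dots \le w_{nn}$. Summation by parts in $n$ gives
\begin{equation*}
\Sigma = \sum_{n=0}^N\sum_{l=0}^n w_{nl}\,a(x_n,\Delta_l).
\end{equation*}
Fix $n$, let $\lambda_{-1} := 0$, and let $y_l := a(x_n,x_l) + \lambda_l$. Then $y_{-1} = 0$, $y_n \le M$, and \eqref{hyp} says that $y_n \le y_l$ for $0 \le l < n$. Hence
\begin{equation*}
\sum_{l=0}^n w_{nl}(y_l - y_{l-1}) = w_{n0}y_n + \sum_{l=0}^{n-1}(w_{n,l+1} - w_{nl})(y_n - y_l) \le w_{n0}M.
\end{equation*}
Adding over $n$, we get
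\begin{equation*}
\Sigma + \sum_{l=0}^N(t_{N+1} - t_l)^\beta(\lambda_l - \lambda_{l-1}) \le M(t_{N+1} - t_0)^\beta.
\end{equation*}
The sum over $l$ equals $\sum_{l=0}^N[(t_{N+1} - t_l)^\beta - (t_{N+1} - t_{l+1})^\beta]\lambda_l$, which is nonnegative.
\end{proof}

At the critical exponent, $\Sigma$ will control only the positive frequencies of an exponential sum. The next lemma shows that these suffice, provided that the nodes $t_n$ are adapted to the increments. The choice of nodes is the familiar parametrization of a path by its $p$-variation.

\begin{lemma}\label{Lower}
Let $p > 2$ and $\beta := 1 - 2/p$. Let $\delta_0,\dots,\delta_{N+1}$ be elements of a complex Hilbert space, let $h_n := \|\delta_n\|^p$, and suppose that
\begin{equation}\label{block}
\|\delta_j + \dots + \delta_k\|^p \le h_j + \dots + h_k\qquad(0 \le j \le k \le N+1).
\end{equation}
Let $t_n := h_0 + \dots + h_{n-1} + \half h_n$ and $\Phi(\xi) := \sum_n e^{it_n\xi}\delta_n$. Then
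\begin{equation*}
\sum_n h_n \le 20\pi\beta J,\quad\text{where}\quad J := \int_0^\infty\|\Phi(\xi)\|^2\xi^{-1-\beta}\,d\xi.
\end{equation*}
\end{lemma}
\begin{proof}
For $w = x - iy$ with $y > 0$, let $G(w) := \sum_n\delta_n/(t_n - w)$. Then $iG(w) = \int_0^\infty\Phi(\xi)e^{-y\xi}e^{-ix\xi}\,d\xi$. By the theorems of Plancherel and Tonelli, and because $\Gamma \le 1$ on $[1,2]$,
\begin{equation}\label{planch}
\begin{split}
\int_0^\infty\!\!\int_\RR\|G(x - iy)\|^2y^\beta\,dx\,dy
&= 2\pi\int_0^\infty\!\!\int_0^\infty\|\Phi(\xi)\|^2e^{-2y\xi}y^\beta\,dy\,d\xi\\
&= 2^{-\beta}\pi\Gamma(1 + \beta)J \le 2^{-\beta}\pi J.
\end{split}
\end{equation}

Fix $n$ with $h_n > 0$, and let $w$ lie in the half-disc
\begin{equation*}
B_n := \{w\colon \im w < 0,\ |w - t_n| < h_n/20\}.
\end{equation*}
For $s > t_n$, let $u(s)$ be the sum of the $\delta_l$ with $l > n$ and $t_l \le s$. For $s < t_n$, let $-u(s)$ be the sum of the $\delta_l$ with $l < n$ and $t_l \ge s$. Then
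\begin{equation*}
G(w) - \frac{\delta_n}{t_n - w} = \int_\RR\frac{u(s)}{(s - w)^2}\,ds.
\end{equation*}
If $|s - t_n| < h_n/2$, then $u(s) = 0$. Otherwise $|s - w| \ge \frac9{10}|s - t_n|$. The indices that occur in $u(s)$ are consecutive, and the corresponding $h_l$ add up to at most $2|s - t_n|$, so \eqref{block} gives $\|u(s)\| \le (2|s - t_n|)^{1/p}$. Therefore
\begin{equation*}
\Big\|G(w) - \frac{\delta_n}{t_n - w}\Big\| \le \frac{200}{81}\int_{h_n/2}^\infty\frac{(2r)^{1/p}}{r^2}\,dr
= \frac{400\,h_n^{1/p-1}}{81(1 - 1/p)} \le \frac{10\|\delta_n\|}{h_n}.
\end{equation*}
It follows that $\|G(w)\| \ge \|\delta_n\|/(2|w - t_n|)$ on $B_n$. In polar coordinates, using $\int_0^\pi\sin^\beta\phi\,d\phi \ge 2$ and $\|\delta_n\|^2h_n^\beta = h_n$,
\begin{equation*}
\iint_{B_n}\|G\|^2y^\beta\,dx\,dy \ge \half\|\delta_n\|^2\int_0^{h_n/20}r^{\beta-1}\,dr = \frac{h_n}{2\beta\,20^\beta}.
\end{equation*}
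The sets $B_n$ are disjoint, so \eqref{planch} yields $\sum_nh_n \le 2\cdot10^\beta\pi\beta J \le 20\pi\beta J$.
\end{proof}

We recall that $\int_0^\infty(1 - e^{-w\xi})\xi^{-1-\beta}\,d\xi = \gamma_\beta w^\beta$ for $0 < \beta < 1$ and $\re w \ge 0$, where $\gamma_\beta := \Gamma(1 - \beta)/\beta$. In particular,
\begin{equation}\label{gamma}
\int_0^\infty(1 - e^{\pm it\xi})\xi^{-1-\beta}\,d\xi = \gamma_\beta\,t^\beta e^{\mp i\pi\beta/2}\qquad(t \ge 0).
\end{equation}

\begin{theorem}\label{Core}
If $a$ is $p$-sectorial and \eqref{hyp} holds, then
\begin{equation*}
\Big(\sum_{n=1}^Nq(x_n - x_{n-1})^{p/2}\Big)^{2/p} \le 200\max_{0 \le n \le N}[q(x_n) + \lambda_n].
\end{equation*}
\end{theorem}
\begin{proof}
If $p = 2$, then $a$ is symmetric, and \eqref{hyp} gives
\begin{equation*}
q(x_n - x_{n-1}) \le q(x_{n-1}) - q(x_n) + 2(\lambda_{n-1} - \lambda_n).
\end{equation*}
So the sum is at most $q(x_0) + 2\lambda_0 \le 2M$.

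Let $p > 2$, $\beta := 1 - 2/p$ and $\theta := \pi\beta/2 = \pi/2 - \pi/p$. Write $a_+$ and $a_-$ for the symmetric and antisymmetric parts of $a$. Extend $a_+ + i(\cot\theta)a_-$ to a Hermitian form on $X + iX$. Its value at $(x + iy,x + iy)$ is
\begin{equation*}
q(x) + q(y) + 2(\cot\theta)a_-(x,y),
\end{equation*}
which is nonnegative by \eqref{sector}. After factoring out the null space and completing, we obtain a real-linear map $U$ from $X$ into a complex Hilbert space such that
\begin{equation}\label{U}
\|Ux\|^2 = q(x)\quad\text{and}\quad\re\big(e^{-i\theta}\bra{Ux}{Uy}\big) = (\cos\theta)\,a(x,y).
\end{equation}

Let $\delta_n := U\Delta_n$ and $V := \sum_{n=0}^{N+1}\|\delta_n\|^p$. It is enough to prove that $V^{2/p} \le 200M$. Passing to a nonempty subsequence of $x_0,\dots,x_N$ preserves \eqref{hyp} and does not increase $M$, so we may replace our sequence by a subsequence for which $V$ is largest. Then \eqref{block} holds. Indeed, for $(j,k) = (0,N+1)$ its left side is $0$, and if it failed for another pair, then deleting $x_j,\dots,x_{k-1}$ would increase $V$.

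Take $t_n$, $\Phi$ and $J$ from Lemma~\ref{Lower}, and $\Sigma$ from Lemma~\ref{Upper}. Since $\sum_n\delta_n = 0$,
\begin{equation*}
\|\Phi(\xi)\|^2 = -2\re\sum_{l<n}\big(1 - e^{i(t_n - t_l)\xi}\big)\bra{\delta_n}{\delta_l}.
\end{equation*}
Thus \eqref{gamma} and \eqref{U} give $J = 2\gamma_\beta(\cos\theta)\Sigma$, and in particular $\Sigma \ge 0$. Moreover,
\begin{equation*}
2\beta\gamma_\beta\cos\theta = p\,\Gamma(1 + 2/p)\sin(\pi/p) \le \pi.
\end{equation*}
As $t_{N+1} - t_0 \le V$, the two lemmas now show that
\begin{equation*}
V \le 20\pi\beta J \le 20\pi^2\Sigma \le 200MV^\beta.
\end{equation*}
Since $1 - \beta = 2/p$, the theorem follows.
\end{proof}

\section{Gap vectors in Hilbert spaces}\label{HILsec}
In this section, $R$ is a linear isometry of a Hilbert space $X$, $S := R - I$, $F := \ker S$, $Y := F^\perp$, and $P$ is the orthogonal projection onto $Y$. We assume that $m \ge 2$ is a real number for which
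\begin{equation}\label{W}
\|Sy\| \ge 2\sin(\pi/m)\|y\|\qquad(y \in Y).
\end{equation}
If $m$ is an integer and $R^m = I$, then \eqref{W} holds, because the complexification of $Y$ is an orthogonal sum of eigenspaces of $R$ belonging to $m$th roots of unity other than $1$. More generally, \eqref{W} holds for some $m$ whenever $S(X)$ is closed.

Expanding $\bra{Rx}{Ry} = \bra{x}{y}$, we have
\begin{equation}\label{polar}
\bra{Sx}{Sy} + \bra{Sx}{y} + \bra{x}{Sy} = 0\qquad(x,y \in X).
\end{equation}
This implies that $S(X)^\perp = F$. In view of \eqref{W}, $S(X) = Y$ and $S|_Y$ has a bounded inverse on $Y$.

\begin{lemma}\label{Sect}
The form $a(x,y) := -\bra{Sx}{y}$ is $m$-sectorial, and $q(x) = \half\|Sx\|^2$.
\end{lemma}
\begin{proof}
Equation \eqref{polar} gives the formula for $q$, and also
\begin{equation*}
a(x,y) - a(y,x) = -\bra{Sx}{2y + Sy}.
\end{equation*}
Neither side of \eqref{sector} changes if $y$ is replaced by $Py$, so let $y \in Y$. Then
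\begin{equation*}
\|2y + Sy\|^2 = 4\|y\|^2 - \|Sy\|^2 \le \cot^2(\pi/m)\|Sy\|^2,
\end{equation*}
and \eqref{sector} follows from the Cauchy--Schwarz inequality.
\end{proof}

Call $f\colon X \to \RR\cup\{\infty\}$ \emph{admissible} if it is proper, convex and lower semicontinuous, and its conjugate $f^*$ is finite at some point of $Y$. The last condition holds whenever $f$ is bounded below. As in \cite{BW,S2}, a \emph{generalized cycle} of $f$ is a point $e \in Y$ such that
\begin{equation}\label{gen}
f^*(Se) + \bra{y - Se}{e} \le f^*(y)\qquad(y \in Y),
\end{equation}
and $Se$ is then a \emph{gap vector} of $f$. Note that \eqref{gen} forces $f^*(Se) < \infty$.

A \emph{cycle} of $f$ is a solution of $z = \Prox_fRz$, that is, of $Sz \in \partial f(z)$. In that case $z \in \partial f^*(Sz)$, so $Pz$ is a generalized cycle and $Sz$ is a gap vector.

\begin{lemma}\label{Chain}
Let $f_0 \ge \dots \ge f_N$ be admissible, and let $d_n$ be a gap vector of $f_n$. Then, for all $b \in Y$ and $c \in X$,
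\begin{equation}\label{fvar}
\Big(\sum_{n=1}^N\|d_n - d_{n-1}\|^m\Big)^{1/m} \le 30\sqrt E,
\end{equation}
where $E := \|b - Pc\|^2 + f_0(c) + f_N^*(Sb) - \bra{Sb}{c}$.
\end{lemma}
\begin{proof}
We may suppose that $E < \infty$. Let $d_n = Se_n$, with $e_n$ a generalized cycle of $f_n$, and let $\mu_n := \bra{d_n}{e_n} - f_n^*(d_n)$. Since $f_l^* \le f_n^*$ for $l \le n$, \eqref{gen} gives
\begin{equation}\label{mu}
\bra{y}{e_l} - f_n^*(y) \le \mu_l\qquad(y \in Y,\ l \le n).
\end{equation}
Define
\begin{equation*}
x_n := e_n - b\quad\text{and}\quad\lambda_n := \mu_n + f_N^*(Sb) - \bra{Sb}{e_n}.
\end{equation*}
By \eqref{mu} with $y = Sb$, each $\lambda_n \ge 0$. By \eqref{mu} with $y = d_n$, we have $\bra{d_n}{e_l - e_n} \le \mu_l - \mu_n$ for $l < n$. Subtracting $\bra{Sb}{e_l - e_n}$ from both sides gives \eqref{hyp} for the form of Lemma~\ref{Sect}.

The Fenchel--Young inequality gives $\mu_n \le f_0(c) + \bra{d_n}{e_n - c}$, and so
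\begin{equation*}
\lambda_n \le f_0(c) + f_N^*(Sb) - \bra{Sb}{c} + \bra{Sx_n}{e_n - c}.
\end{equation*}
Here
\begin{equation*}
\bra{Sx_n}{e_n - c} = -q(x_n) + \bra{Sx_n}{b - Pc} \le -\half q(x_n) + \|b - Pc\|^2.
\end{equation*}
Thus $\lambda_n + \half q(x_n) \le E$, whence $M \le 2E$. Since $\|d_n - d_{n-1}\|^2 = 2q(x_n - x_{n-1})$, Theorem~\ref{Core} bounds the square of the left side of \eqref{fvar} by $800E$.
\end{proof}

Parts (a) and (c) of the next theorem are known from \cite{BW,S2}. We include them to show that they are consequences of \eqref{fvar}.

\begin{theorem}\label{Prox}
Let $f$ be admissible.
\par\noindent{\rm(a)}\enspace $f$ has exactly one gap vector, $d = d(f)$.
\par\noindent{\rm(b)}\enspace If $f_0 \ge f_1 \ge \cdots$ are admissible and $\sup_nf_n^* = f^*$, then $d(f_n) \to d$ in norm.
\par\noindent{\rm(c)}\enspace $z$ is a cycle of $f$ if, and only if, $Sz = d$ and $f(z) + f^*(d) + \half\|d\|^2 \le 0$.
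\end{theorem}
\begin{proof}
Let $d$ and $d'$ be gap vectors of $f$. Apply Lemma~\ref{Chain} with every $f_n = f$ and with $d_n$ alternating between $d$ and $d'$. Then $N^{1/m}\|d - d'\|$ is bounded in $N$, so $d = d'$.

Next, let $f_n$ be as in (b), and suppose that each $f_n$ has a generalized cycle $e_n$. Write $d_n := Se_n$. Fix $c \in X$ and $b \in Y$ with $f_0(c)$ and $f^*(Sb)$ finite. Lemma~\ref{Chain} gives one bound for the left side of \eqref{fvar} along all finite subsequences, so $(d_n)$ is a Cauchy sequence. By \eqref{W}, $e_n$ converges to some $e \in Y$. For $k \le n$ and $y \in Y$,
\begin{equation*}
f_k^*(d_n) + \bra{y - d_n}{e_n} \le f_n^*(y) \le f^*(y).
\end{equation*}
Letting $n \to \infty$, using the lower semicontinuity of $f_k^*$, and then letting $k \to \infty$, we obtain \eqref{gen}.

This applies to $f_n := f + 2^{-n}\|\cdot\|^2$, which has a cycle because $\Prox_{f_n}R$ is a strict contraction. So (a) is proved, and the previous paragraph then gives (b) in general.

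Finally, $Sz \in \partial f(z)$ is equivalent to $f(z) + f^*(Sz) + \half\|Sz\|^2 \le 0$, and it implies $Sz = d$ by (a). This gives (c).
\end{proof}

For a nonempty closed convex set $C \subset X$, let $\sigma_C$ be its support function, and let $e(C)$ and $d(C)$ be the generalized cycle and gap vector of its indicator function. Here is our main result.

\begin{theorem}\label{Main}
Let $R$ be a linear isometry with $R^m = I$ or, more generally, one that satisfies \eqref{W}. All the sets below are nonempty, closed and convex.
\par\noindent{\rm(a)}\enspace For $z \in C$,
\begin{equation*}
z = P_CRz\iff\sigma_C(Sz) + \half\|Sz\|^2 \le 0\iff Sz = d(C).
\end{equation*}
If $C$ is bounded, such a point $z$ exists.
\par\noindent{\rm(b)}\enspace If $C^0 \subset \dots \subset C^N = C$ and $\eta := \dist(C^0,e(C) + F)$, then
\begin{equation*}
\Big(\sum_{n=1}^N\|d(C^n) - d(C^{n-1})\|^m\Big)^{1/m} \le 30\min\Big\{\dist(C^0,F),\sqrt{\eta^2 + \eta\|d(C)\|}\Big\}.
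\end{equation*}
Moreover, $\eta$ is at most the Hausdorff distance between $C^0$ and $C$.
\par\noindent{\rm(c)}\enspace If $C^0 \subset C^1 \subset \cdots$ and $C = \overline{\bigcup_nC^n}$, then $d(C^n) \to d(C)$ in norm.
\end{theorem}
\begin{proof}
Write $d := d(C)$ and $e := e(C)$. Taking $y = 0$ and $y = 2d$ in \eqref{gen}, we get
\begin{equation}\label{supp}
\sigma_C(d) = \bra{d}{e} = -\half\|d\|^2.
\end{equation}
So \eqref{gen} says that $\bra{y}{e} \le \sigma_C(y)$ for all $y \in Y$. By separation, $e \in \overline{P(C)}$.

(a)\enspace The first equivalence is the characterization $\sigma_C(Sz) \le \bra{Sz}{z}$ of the projection. The second follows from Theorem~\ref{Prox}(c) and \eqref{supp}. If $C$ is bounded, then $P(C)$ is weakly compact. Hence $e = Pz$ for some $z \in C$, and $Sz = d$.

(b)\enspace Apply Lemma~\ref{Chain} to the indicator functions, with $c \in C^0$. For $b = 0$, $E = \|Pc\|^2$. For $b = e$, \eqref{supp} gives
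\begin{equation*}
E = \|e - Pc\|^2 + \bra{d}{e - Pc} \le \|e - Pc\|^2 + \|d\|\,\|e - Pc\|.
\end{equation*}
Now take the infimum over $c \in C^0$. The last assertion holds because $\eta = \dist(e,P(C^0))$ and $e \in \overline{P(C)}$.

(c)\enspace Since $\sup_n\sigma_{C^n} = \sigma_C$, this is a case of Theorem~\ref{Prox}(b).
\end{proof}

\begin{remark}
The vector $d(C)$ is the one used in \cite[Theorem 7]{S1}. That vector has the form $Se'$, lies in $D := \{y \in Y\colon\sigma_C(y) + \half\|y\|^2 \le 0\}$, and satisfies \eqref{gen} for $y \in D$. By \eqref{supp}, $d(C) \in D$. Testing the inequality for each vector against the other and adding, we get $q(e(C) - e') \le 0$.

When $C$ has no cycle, (a) alone does not determine $d(C)$. However, (a) for bounded sets and (c) together determine the whole map $C \mapsto d(C)$.
\end{remark}

\section{Cycles of projections and the exponent $m$}\label{CYCsec}
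We return to the sets $C_1,\dots,C_m \subset H$. Take $X := H^m$, $C := C_1\times\dots\times C_m$ and $(Rx)_j := x_{j-1}$. Then $F$ is the diagonal, $Y$ consists of the tuples with sum $0$, and the cycles of Section~\ref{Intro} are the solutions of $z = P_CRz$. The \emph{difference tuple} of $z$ is $(z_{j+1} - z_j)_j = -R^{-1}Sz$. Let $B(r)$ be the closed ball of radius $r$ about $0$ in $H$, and let
\begin{equation*}
r_* := \max_j\dist(0,C_j),\qquad\rho := \big(\textstyle\sum_j\dist(0,C_j)^2\big)^{1/2}.
\end{equation*}

\begin{theorem}\label{Geometry}
For each $r \ge r_*$, the sets $C_j\cap B(r)$ have a cycle, and all their cycles have the same difference tuple $v(r)$. Whenever $r_* \le r_0 \le \dots \le r_N$,
\begin{equation*}
\sum_{n=1}^N\|v(r_n) - v(r_{n-1})\|^m \le (30\rho)^m.
\end{equation*}
In particular, any family of nonoverlapping intervals $[r,r']$ with $\|v(r') - v(r)\| \ge \varepsilon > 0$ has at most $(30\rho/\varepsilon)^m$ members. The norm limit $v := \lim_{r\to\infty}v(r)$ exists, has sum $0$, and satisfies \eqref{geo}.
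\end{theorem}
\begin{proof}
The sets $C(r) := \prod_j(C_j\cap B(r))$ are bounded, increase to $C$, and contain the point $(P_10,\dots,P_m0)$, whose norm is $\rho$. So Theorem~\ref{Main} gives every assertion except \eqref{geo}, with $v(r) = -R^{-1}d(C(r))$ and $v = -R^{-1}d(C)$.

By Theorem~\ref{Main}(a), $z$ is a cycle exactly when $z_j \in C_j$ and $z_{j+1} = z_j + v_j$ for all $j$. Since $\sum_jv_j = 0$, these equations amount to $z_j = z_m - \sum_{i=j}^{m-1}v_i$ for all $j$, and \eqref{geo} follows.
\end{proof}

Our examples are built from one of Kolmogorov's spirals \cite{Kol}. The complex version below, which uses only positive frequencies, corresponds to the analytic fractional Brownian motion of \cite{Unt}.

\begin{lemma}\label{Spiral}
For each real $p \ge 2$, there is a curve $(g_t)_{0 \le t \le 1}$ in the complex space $L^2(0,\infty)$ such that $g_0 = 0$ and, for $0 \le t \le s \le 1$,
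\begin{equation*}
\|g_s - g_t\| = (s - t)^{1/p}\quad\text{and}\quad\bra{g_t}{g_s - g_t} \in e^{i\pi/p}\,\RR.
\end{equation*}
\end{lemma}
\begin{proof}
For $p = 2$, take the characteristic function of $[0,t]$. For $p > 2$, let $\alpha := 2/p$ and $g_t(\xi) := (e^{it\xi} - 1)\xi^{-(1+\alpha)/2}$. We have
\begin{equation*}
(e^{it\xi} - 1)(e^{-is\xi} - e^{-it\xi}) = (1 - e^{-is\xi}) - (1 - e^{-it\xi}) - (1 - e^{-i(s-t)\xi}).
\end{equation*}
So \eqref{gamma} gives
\begin{equation*}
\bra{g_t}{g_s - g_t} = \gamma_\alpha e^{i\pi/p}[s^\alpha - t^\alpha - (s - t)^\alpha].
\end{equation*}
It also gives $\|g_s - g_t\|^2 = 2\gamma_\alpha\cos(\pi/p)(s - t)^\alpha$. It remains only to multiply the curve by a positive constant.
\end{proof}

\begin{theorem}\label{Sharp}
Let $m \ge 2$ be an integer and $\kappa := \sqrt m\sin(\pi/m)$.
\par\noindent{\rm(a)}\enspace There are compact convex sets $C_1^t,\dots,C_m^t$ in a Hilbert space, decreasing in $t \in [0,1]$, whose cycles have difference tuples $v^t$ satisfying
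\begin{equation*}
\|v^s - v^t\| = 2\kappa|s - t|^{1/m}.
\end{equation*}
Hence $t \mapsto v^t$ has infinite $p$-variation for every $p < m$.
\par\noindent{\rm(b)}\enspace For each $N \ge 1$ and all sufficiently large $L$, there are polytopes $C_1,\dots,C_m$ with $r_* \le 1$ such that, in Theorem~\ref{Geometry},
\begin{equation*}
\|v(L^n) - v(L^{n-1})\| \ge \kappa N^{-1/m}\qquad(n = 1,\dots,N).
\end{equation*}
\end{theorem}
\begin{proof}
(a)\enspace Let $H_0$ be the complex space $L^2(0,\infty)$ with the real inner product $\re\bra{\cdot}{\cdot}$. Take $g_t$ from Lemma~\ref{Spiral} with $p = m$, and put $\zeta := e^{2\pi i/m}$ and $z_j^t := \zeta^jg_t$. Since $\zeta^{-1} - 1 = -2i\sin(\pi/m)e^{-i\pi/m}$, we have, for $s \ge t$,
\begin{equation}\label{orth}
\re\bra{z_{j-1}^t - z_j^t}{z_j^s - z_j^t} = \re\big[(\zeta^{-1} - 1)\bra{g_t}{g_s - g_t}\big] = 0.
\end{equation}
So $z^t$ is a cycle for the compact sets $C_j^t := \overline{\mathrm{conv}}\{z_j^s\colon t \le s \le 1\}$. Its difference tuple is $v^t = ((\zeta - 1)\zeta^jg_t)_j$, and (a) follows.

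(b)\enspace In $H := H_0\times\RR$, let $C_j$ be the convex hull of the points
\begin{equation*}
u_j^n := \big(z_j^{1-n/N},\ L^n - 1\big)\qquad(0 \le n \le N).
\end{equation*}
Since $\|g_t\| \le 1$, we have $u_j^n \in B(L^n)$, and in particular $r_* \le 1$.

Fix $n$, and let $z$ be a cycle for the sets $C_j\cap B(L^n)$. Write $z_j$ as a convex combination of the $u_j^l$. Its last coordinate is at most $L^n$, so the total weight of the indices $l > n$ is at most $1/(L - 1)$. The last coordinate of $u_{j-1}^n - u_j^n$ is $0$. Hence $\bra{u_{j-1}^n - u_j^n}{u_j^l - u_j^n}$ vanishes for $l \le n$, by \eqref{orth}, and is at most $4$ for $l > n$. It follows that
\begin{equation*}
\bra{Su^n}{z - u^n} \le \frac{4m}{L - 1}.
\end{equation*}
Also $\bra{Sz}{u^n - z} \le 0$, because $z$ is a cycle. Adding, $\half\|Sz - Su^n\|^2 \le 4m/(L - 1)$. Thus $v(L^n) \to (v^{1-n/N},0)$ as $L \to \infty$, and (b) follows from (a).
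\end{proof}

\begin{remark}
Part (b) shows that, for each fixed $m$, the bound $O(\varepsilon^{-m})$ in Theorem~\ref{Geometry} has the right order. Since $L$ can be arbitrarily large, it also shows that no estimate of $\|v(r) - v\|$ in terms of $m$, $\rho$ and $r$ alone can tend to $0$ as $r \to \infty$. The dimension of these examples grows with $N$. We do not determine the best exponent for a fixed finite-dimensional $H$, and we have not optimized the constant $30$.
\end{remark}

\section{Other operators covered by Theorem~\ref{Core}}\label{OTHsec}
Finally, let $R$ be any linear nonexpansive operator on a Hilbert space $X$. As before, put $S := R - I$ and $a(x,y) := -\bra{Sx}{y}$. We use the same letters for the coordinatewise extensions to $\ell^2(X)$. Since $R$ and $R^*$ are nonexpansive,
\begin{equation}\label{nonexp}
\|Sx\|^2 \le 2q(x)\quad\text{and}\quad\|S^*x\|^2 \le 2q(x).
\end{equation}

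\begin{theorem}\label{Other}
For real $p \ge 2$, the following are equivalent.
\par\noindent{\rm(a)}\enspace $a$ is $p$-sectorial on $X$.
\par\noindent{\rm(b)}\enspace There is a constant $K$ such that, whenever $C^0 \subset \dots \subset C^N$ are nonempty closed convex subsets of $\ell^2(X)$ and $z^n = P_{C^n}Rz^n$ for each $n$,
\begin{equation*}
\Big(\sum_{n=1}^N\|Sz^n - Sz^{n-1}\|^p\Big)^{1/p} \le K\dist(0,C^0).
\end{equation*}
When these conditions hold, one can take $K = 30$.
\end{theorem}
\begin{proof}
((a)$\Longrightarrow$(b))\enspace By the Cauchy--Schwarz inequality, $a$ is $p$-sectorial on $\ell^2(X)$. For all $c \in C^n$ we have $a(z^n,z^n - c) \le 0$. This gives \eqref{hyp} for the points $z^n$, with every $\lambda_n = 0$. For $c \in C^0$, it also gives $q(z^n) \le \|Sz^n\|\,\|c\|$, so that $q(z^n) \le 2\|c\|^2$ by \eqref{nonexp}. Now Theorem~\ref{Core} and \eqref{nonexp} yield (b) with $K = \sqrt{800}$.

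((b)$\Longrightarrow$(a))\enspace Suppose that $x,y \in X$ violate \eqref{sector}. Then $q(x) > 0$, since otherwise \eqref{nonexp} would give $a(x,y) = a(y,x) = 0$. Subtract a multiple of $x$ from $y$ so that $a(x,y) + a(y,x) = 0$. This leaves $a(x,y) - a(y,x)$ unchanged and does not increase $q(y)$. So \eqref{sector} is still violated, and $q(y) > 0$ for the same reason as before. After rescaling and, if necessary, changing the sign of $y$, there is $p' > p$ such that
\begin{equation*}
q(x) = q(y) = 1\quad\text{and}\quad a(x,y) = -a(y,x) = \cot(\pi/p').
\end{equation*}

Define $T\colon\ell^2(\CC) \to \ell^2(X)$ by $(Tg)_k := (\re g_k)x + (\im g_k)y$. Then
\begin{equation*}
a(Tg,Tg') = \re\bra{g}{g'} - \cot(\pi/p')\im\bra{g}{g'},
\end{equation*}
which vanishes when $\bra{g}{g'} \in e^{i\pi/p'}\RR$. Since $q$ is positive definite on the span of $x$ and $y$, the vectors $Sx$ and $Sy$ are linearly independent. So there is $\tau > 0$ with $\|STg\| \ge \tau\|g\|$ for all $g$.

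Identify $L^2(0,\infty)$ with $\ell^2(\CC)$, and take the curve of Lemma~\ref{Spiral} for the exponent $p'$. Let $z^n := Tg_{1-n/N}$ and $C^n := \mathrm{conv}\{z^0,\dots,z^n\}$. Then $a(z^n,z^l - z^n) = 0$ for $l \le n$, so $z^n = P_{C^n}Rz^n$. The set $C^0$ does not depend on $N$, whereas
\begin{equation*}
\sum_{n=1}^N\|Sz^n - Sz^{n-1}\|^p \ge \tau^pN^{1-p/p'} \longrightarrow \infty.
\end{equation*}
So (b) fails.
\end{proof}

\end{document}
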